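# Lower Bounds for Index-Symmetric Projection Methods with Unlimited Linear Algebra in Linearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate projection methods replace the quadratic programming subproblem by an explicit matrix formula. This study bounds what such formulas can achieve when they treat all indices alike. A method is given the whole problem. In one round it may apply arbitrary componentwise rules, and then any amount of linear algebra, to arrays with a bounded number of indices. All scalars, such as determinants and step sizes, are free. It is proved that on bound constrained quadratic programs with condition number $\kappa\ge2$ and sufficiently large dimension, every such method needs $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ rounds to reach a small relative error $\varepsilon$, even under linear independence and strict complementarity. The accelerated projected gradient method attains this order. For linear programs in $n$ variables started at the analytic center, reaching a feasible point with a quarter of the initial gap can take $\Omega(n^{1/3-\delta})$ rounds for any fixed $\delta>0$, and $\Omega(\sqrt n)$ rounds if the componentwise rules act on vectors only. At a degenerate vertex, finding a feasible descent direction can take $\Omega(n)$ rounds. Methods that break the symmetry, for example by perturbing all coordinates at random, are not covered.

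**Key words:** Linearly constrained optimization, conjugate projection, superlinear convergence, iteration complexity, lower bound, symmetric computation

## INTRODUCTION

The subject of this study is the linearly constrained problem

$$\min\ f_0(x)=\tfrac12x^THx+c^Tx\qquad\text{s.t. } x\in X, \tag{1}$$

where

$$X=\{x\in\mathbb R^n\mid G(x-x^0)=0,\ x\ge0\}.$$

The $n\times n$ matrices $H$ and $G$ are symmetric positive semidefinite, and $x^0$ is either $0$ or $e=(1,\dots,1)^T$. The case $G=0$ is a bound constrained quadratic program and the case $H=0$ is a linear program.

The gradient projection method of Rosen (1960) has an explicit search direction but converges slowly. Sequential quadratic programming (Han, 1976) converges fast but solves a quadratic program in every iteration. Many authors have tried to obtain both advantages by projecting in a variable metric (Goldfarb, 1969; Bertsekas, 1982; Shi, 1996). In the method of Zhu and Zhang (2006), a determinant test selects the working set, a conjugate projection matrix is formed, and one componentwise rule is applied to all multipliers at once. They derive superlinear convergence from linear independence, second-order sufficiency, strict complementarity and conditions on the metrics. Such results are asymptotic. They leave open whether any explicit formula has a better worst-case bound than the best first-order method, and whether linear independence can be dropped.

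The lower bounds known to us do not answer these questions.

- Oracle bounds (Nemirovski and Yudin, 1983; Kornowski and Shamir, 2024) hide the data. They do not apply to a method that forms an inverse, a projection matrix or a determinant.
- Bounds for interior-point methods (Todd and Ye, 1996; Deza *et al*., 2008; Allamigeon *et al*., 2018) prescribe the search direction or a neighborhood of the central path.
- The algebraic bound of Mulmuley (1999) allows full access to the data, but it concerns exact solutions.

In this study the method sees all the data and may use unlimited linear algebra. It must treat all indices alike and work with arrays that have a bounded number of indices. Three results are proved for this class.

1. In high dimension, no method improves the worst-case order $\sqrt\kappa\ln(1/\varepsilon)$ of accelerated projected gradients. For fixed $\kappa$, the error can stay above a fixed geometric sequence for $\Omega(n)$ rounds (Theorem 1).
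2. Linear programming requires polynomially many rounds to reach a feasible point of constant relative accuracy. If the componentwise rules act on vectors only, the factor $\sqrt n$ of interior-point methods is optimal up to logarithms (Theorem 2).
3. Without linear independence, no formula of bounded length always gives a feasible descent direction (Theorem 3).

The closest earlier work comes from graph isomorphism. For ordinary matrices, a round is essentially the walk refinement of Lichter *et al*. (2019); see also the matrix language of Brijder *et al*. (2019). Building on Cai *et al*. (1992) and Fürer (2001), Lichter *et al*. showed that linearly many refinements can be needed to distinguish two graphs. We borrow the idea of hiding information in parities. Our use of expansion follows Ben-Sasson and Wigderson (2001) and Grigoriev (2001). The constraints are a decoding relaxation in the style of Feldman *et al*. (2005), and the geometrically decaying solution follows Nesterov (2004).

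The new difficulty is quantitative. The usual convex relaxation of a parity gate can double an error, so a chain of such gates suggests only a bound of order $\ln(1/\varepsilon)$. We use a gate built from a first-order Reed–Muller code of length $q$. It multiplies errors by only $1+O(1/q)$, and linear algebra still cannot carry information through more than a bounded number of layers of such gates.

## DESCRIPTION OF THE METHODS

Fix an integer $r\ge1$, called the *arity*, and put $R=2r$. An *array* is a real function $M(i_1,\dots,i_R)$ on $\{1,\dots,n\}^R$. It is also regarded as an $n^r\times n^r$ matrix whose row index is $(i_1,\dots,i_r)$. For any map $\pi$ of $\{1,\dots,R\}$ into itself, put

$$M^\pi(i_1,\dots,i_R)=M(i_{\pi(1)},\dots,i_{\pi(R)}).$$

**Algorithm E**

**Step 0:** The available arrays are $I_{i_1i_2}$, $H_{i_1i_2}$, $G_{i_1i_2}$ and $c_{i_1}$, where $I$ is the identity matrix.

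**Step 1 (componentwise rules):** Adjoin finitely many arrays $\varphi(M_1^{\pi_1},\dots,M_p^{\pi_p})$, where the $M_l$ are available and the function $\varphi:\mathbb R^p\to\mathbb R$ is applied entry by entry.

**Step 2 (linear algebra):** Adjoin finitely many real polynomials, of any degree, in the available matrices and their transposes. Go to Step 1.

One execution of Steps 1 and 2 is a *round*. A vector $x$ is *available* if the array $x_{i_1}$ is available. For $r=1$ this array is the matrix $xe^T$.

**Definition 1:** An *explicit method of arity $r$* is any realization of Algorithm E. It is of *vector type* if $r=1$ and Step 1 adjoins only matrices $\mathrm{Diag}(v)$ and $ve^T$ with $v_i=\varphi((M_1)_{ii},\dots,(M_p)_{ii})$.

The functions $\varphi$ and the coefficients in Step 2 may be chosen in any way. They may depend on the whole problem, on its solution or on chance. Hence determinants, thresholds and exact searches over spans of available vectors cost nothing. Inverses, pseudoinverses and functions of symmetric matrices are polynomials of the permitted kind. Through block diagonal matrices, a method of arity $r$ can also invert $n^{r-1}$ different matrices in one round, for example one for each way of changing $r-1$ indices of a working set.

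As an example, take the method of Zhu and Zhang (2006) with $G=0$. Let $B$ be the metric, let $S$ be the diagonal indicator matrix of the working set, and put $T=(SB^{-1}S)^+$. Its multipliers $y$ and main direction $d$ are

$$y=TB^{-1}\nabla f_0(x),\qquad d=-(B^{-1}-B^{-1}TB^{-1})\nabla f_0(x)-B^{-1}TV,$$

where $V_j=x_j$ if $y_j>0$ and $V_j=y_j$ otherwise. The working set and $V$ come from Step 1, and the determinant test and the line searches only select scalars. So each iteration takes two rounds of vector type, provided the initial vectors are multiples of $e$, the initial metric is $I$ or $H$, and an update such as BFGS is used.

Projected Newton methods, the primal-dual active set method (Hintermüller *et al*., 2002) and barrier methods are also of vector type. So is reweighting by exact leverage scores, which underlies Lee and Sidford (2014). Pivot rules that single out one index are treated in Corollary 1.

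## DESCRIPTION OF THE PROBLEMS

Let $q=2^b\ge4$ and $\Sigma=\mathbb F_2\times\mathbb F_2^b$. Consider a network with layers $1,2,\dots$, each consisting of $W$ *gates*. Every gate has *output ports* $(0,u)$ and *input ports* $(1,u)$, for $u\in\mathbb F_2^b\setminus\{0\}$. Thus the ports of a gate are distinct nonzero elements of $\Sigma$. *Interface* $j$ is a perfect matching between the output ports of layer $j$ and the input ports of layer $j+1$. Its edges are called *wires*.

The variables are $x_g(\sigma)$, where $\sigma\in\Sigma$ and $g$ is a gate in the first $D$ layers, so that

$$n=2qWD.$$

A vector is *flat* on $g$ if $x_g(\sigma)$ does not depend on $\sigma$.

For $\xi\in\Sigma$, let $\psi_{g,\xi}\in\mathbb R^n$ have the entry $(-1)^{\xi\cdot\sigma}$ at $(g,\sigma)$ and vanish on the other gates. These vectors form an orthogonal basis, and each has squared norm $2q$. For a wire $w$ from the output port $\xi$ of $g$ to the input port $\xi'$ of $g'$, put

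$$a_w=\psi_{g,\xi}-\psi_{g',\xi'},\qquad K=\sum_w a_wa_w^T, \tag{2}$$

where the sum runs over interfaces $1,\dots,D-1$. No port belongs to two wires, so the $a_w$ are orthogonal. Hence every eigenvalue of $K$ is $0$ or $4q$.

For $\sigma=(s,\ell)$, the averages of $(-1)^{\xi\cdot\sigma}$ over the output ports and over the input ports are, respectively,

$$\omega(\sigma)=\begin{cases}1,&\ell=0,\\-1/(q-1),&\ell\ne0,\end{cases}\qquad\alpha(\sigma)=(-1)^s\omega(\sigma). \tag{3}$$

The problems built on this network will satisfy the following assumption.

**H 1:** The matrices $H$ and $G$ are linear combinations of $I$, $K$ and the matrices $\psi_{g,0}\psi_{g',0}^T$. The vector $c$ is flat on every gate outside layer 1.

**Definition 2:** A *charge* is a finitely supported map $\chi$ from the gates to $\Sigma$. We write $|\chi|$ for the size of its support and $\chi_{>t}$ for its part in the layers beyond $t$. For the wire $w$ above, $\partial w$ is the charge with values $\xi$ at $g$, $\xi'$ at $g'$ and zero elsewhere. For a finite set $F$ of wires, $\partial F=\sum_{w\in F}\partial w$.

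Charges are added modulo 2, so $\partial F+\partial F'=\partial(F\triangle F')$.

**Lemma 1:** Let $0<\delta\le1$, let $A=\lceil2+3/\delta\rceil$ and let $N$ be a positive integer. For all sufficiently large $q$ and $W=\lceil q^{1+\delta}\rceil$, there is a wiring with the following properties.

(a) If $|F|\le N$, then $|F|\le A|\partial F|$.

(b) Call $g$ *exceptional* if $\partial F$ has support $\{g\}$ for some $F$ with $|F|\le N$. Then at most $W/2$ gates of each layer are exceptional.

**Proof:** Choose interfaces $1,\dots,N$ independently and uniformly, and repeat them with period $N$. It is enough to consider connected sets $F$, because both sides of (a) add over components and in (b) we may keep only the component of $g$. By periodicity, we may assume that $F$ begins in one of the first $N$ layers. Such a set uses at most $N$ consecutive interfaces, and these are independent.

Suppose that $F$ has $m\le N$ wires and meets $v$ gates, and let $z=|\partial F|$. If $F$ meets a gate at which $\partial F$ vanishes, the ports used there are distinct, nonzero and have sum zero. So there are at least three of them. Hence $2m\ge3(v-z)+z$, that is,

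$$m-v\ge(m-2z)/3. \tag{4}$$

The *type* of $F$ consists of its abstract multigraph, the layers of its gates and a marking of the support of $\partial F$. The number of types is bounded in terms of $N$. For one type, there are at most $W^v$ choices of gates. There are at most $q^{2m-(v-z)}$ choices of ports, since at an unmarked gate the last port is determined by the others. For large $q$, the $m$ prescribed wires are all present with probability at most

$$(W(q-1)-N)^{-m}\le(2/(Wq))^m.$$

Thus the expected number of sets of this type is at most

$$2^mq^z(q/W)^{m-v}. \tag{5}$$

If $m>Az$, then (4) gives $\delta(m-v)>z$, so (5) tends to zero as $q\to\infty$. Hence (a) holds with probability tending to one.

If $z=1$, then $F$ meets an unmarked gate, so $m\ge3$, and $m>v$ by (4). Then (5) is $O(q)=o(W)$. By Markov's inequality, (b) also holds with probability tending to one. ∎

Given $r$ and $\delta$, define

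$$L=2AR,\qquad s_0=L,\qquad s_m=2s_{m-1}+5L\quad(1\le m\le R),\qquad N=s_R. \tag{6}$$

For methods of general arity we also use the following assumption.

**H 2:** The wiring is given by Lemma 1, with $N$ as in (6).

## PROPAGATION THROUGH THE LAYERS

This section shows that a round carries information through only a bounded number of layers. For $t\ge1$, let

$$\mathcal K(t,s)=\{\chi\mid(\chi+\partial F)_{>t}=0\text{ for some }F\text{ with }|F|\le s\}.$$

These sets increase with $t$ and $s$, and $\mathcal K(t,s)+\mathcal K(t,s')\subseteq\mathcal K(t,s+s')$.

**Lemma 2:** Assume H 2.

(a) If $\chi\in\mathcal K(t,s)$ vanishes on layers $t+1,\dots,t+s$, then $\chi_{>t}=\partial F'$ for some $F'$ with $|F'|\le s$.

(b) Suppose that $|\eta_i|\le R$ for $0\le i\le p$, and that $\eta_{i-1}+\eta_i=\partial F_i$ with $|F_i|\le N-L$ for $1\le i\le p$. Then $\eta_0+\eta_p=\partial F$ for some $F$ with $|F|\le L$.

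**Proof:** (a) Take $F$ as in the definition of $\mathcal K(t,s)$. One of the interfaces $t,\dots,t+s$, say $j$, contains no wire of $F$. Let $F'$ consist of the wires of $F$ in later interfaces. Then

$$\partial F'=(\partial F)_{>j}=\chi_{>j}=\chi_{>t}.$$

(b) Suppose inductively that $\eta_0+\eta_{i-1}=\partial F$ with $|F|\le L$. Then $|F\triangle F_i|\le N$, and $\partial(F\triangle F_i)=\eta_0+\eta_i$ has support of size at most $2R$. Lemma 1(a) gives $|F\triangle F_i|\le2AR=L$. ∎

The next lemma handles products of unbounded length, and therefore inverses.

**Lemma 3:** Assume H 2. There is an integer $h$, depending only on $r$ and $\delta$, with the following property. Let $\chi_0=0,\chi_1,\dots,\chi_p$ be charges such that

$$|\chi_i|\le R,\qquad\chi_{i-1}+\chi_i\in\mathcal K(t,L)\qquad(1\le i\le p).$$

Then $\chi_p\in\mathcal K(t+h,L)$, however large $p$ is.

**Proof:** Put $u_0=t+L$ and $u_m=u_{m-1}+s_{m-1}+2L$. We prove the following claim by induction on $m=0,\dots,R$.

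*If each of $\chi_a,\dots,\chi_{a'}$ is nonzero on at most $m$ gates of layers $t+1,\dots,u_m$, then $\chi_a+\chi_{a'}\in\mathcal K(u_m,s_m)$.*

For $m=0$, apply Lemma 2(a) to each sum $\chi_{i-1}+\chi_i$. Then apply Lemma 2(b) to the charges $(\chi_i)_{>t}$.

Let $m\ge1$ and $s'=s_{m-1}+2L$. Call an index $i\in[a,a']$ *empty* if $\chi_i$ vanishes on the $s'$ layers $u_{m-1}+1,\dots,u_m$. If $i$ is not empty, then $\chi_i$ is nonzero on at most $m-1$ gates of layers $t+1,\dots,u_{m-1}$. So the induction hypothesis applies to every run of consecutive nonempty indices. Adding one step at each end of such a run, we obtain

$$\chi_i+\chi_{i'}\in\mathcal K(u_{m-1},s') \tag{7}$$

whenever $a\le i\le i'\le a'$ and no empty index lies strictly between $i$ and $i'$. If there is no empty index, this proves the claim.

Otherwise, let $i<i'$ be successive empty indices. By (7) and Lemma 2(a),

$$(\chi_i+\chi_{i'})_{>u_{m-1}}=\partial F,\qquad|F|\le s'\le N-L.$$

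By Lemma 2(b), the sum of the charges at the first and last empty indices belongs to $\mathcal K(u_{m-1},L)$. The two remaining pieces, from $a$ to the first empty index and from the last one to $a'$, are covered by (7). Since $2s'+L=s_m$, the claim follows.

For $m=R$, the hypothesis of the claim holds for the whole sequence. Hence $\chi_p\in\mathcal K(u_R,N)$. Of the $R+1$ consecutive blocks of $N$ layers following layer $u_R$, one misses the support of $\chi_p$. By Lemma 2(a), there is $u\le u_R+RN$ such that $(\chi_p)_{>u}=\partial F$ with $|F|\le N$. Lemma 1(a) gives $|F|\le AR\le L$. So we may take $h=(u_R-t)+RN$, which does not depend on $t$. ∎

**Lemma 4:** Assume H 1 and H 2. There is an integer $C_1=C_1(r,\delta)$ such that every vector available after $k$ rounds of an explicit method of arity $r$ is flat on at least half of the gates of each layer $j$ with $C_1(k+1)\le j\le D$.

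**Proof:** For each tuple of gates $(g_1,\dots,g_R)$, an array has a unique Fourier expansion

$$M((g_1,\sigma_1),\dots,(g_R,\sigma_R))=\sum_{\xi_1,\dots,\xi_R}\widehat M(g_1,\xi_1,\dots,g_R,\xi_R)\,(-1)^{\xi_1\cdot\sigma_1+\dots+\xi_R\cdot\sigma_R}.$$

To each term we attach the charge $g\mapsto\sum_{l:\,g_l=g}\xi_l$, whose support has size at most $R$. Let $\mathcal A_t$ be the linear space of arrays all of whose nonzero terms have charges in $\mathcal K(t,L)$.

The terms of $I$ and of $\psi_{g,0}\psi_{g',0}^T$ have charge zero, and so do those of constant arrays and of the $n^r\times n^r$ identity. The terms of $a_wa_w^T$ have charge $0$ or $\partial w$. The terms of $c$ have charges supported in layer 1. Hence the initial arrays lie in $\mathcal A_1$. Transposition and the operation $M\mapsto M^\pi$ send each term to terms of the same charge, so they preserve $\mathcal A_t$.

Suppose that all available arrays lie in $\mathcal A_t$, and consider the two steps.

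In Step 1, $\varphi$ is evaluated at finitely many points, so it may be replaced by a polynomial. Expand an entrywise product at a fixed tuple of gates. The charge of each resulting term is the sum of the charges of its factors, and all partial sums are supported in that tuple. By Lemma 3, the product lies in $\mathcal A_{t+h}$.

In Step 2, expand a matrix product. By orthogonality of characters, a product of two terms vanishes unless the column gates and characters of the first equal the row gates and characters of the second. In that case the product is a single term. Its charge is the sum of the two charges, because the middle contributions cancel modulo 2. In a longer product, each partial sum of charges is therefore the charge of a single term, and so has support of size at most $R$. Lemma 3 again puts the product in $\mathcal A_{t+h}$.

Thus after $k$ rounds all available arrays lie in $\mathcal A_t$ with $t=1+2hk$. If an available vector is not flat on $g$, it has a term whose charge has support $\{g\}$. If $g$ lies beyond layer $t+L$, Lemma 2(a) shows that $g$ is exceptional. Lemma 1(b) now gives the result with $C_1=2h+L+2$. ∎

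For methods of vector type, one gate per layer is enough.

**Lemma 5:** Assume H 1, with $W=1$ and any wiring. Then the conclusion of Lemma 4 holds for methods of vector type, with $C_1=3$.

**Proof:** Suppose that $c$ and all vectors $v$ used so far in Step 1 are flat beyond layer $t$. Take a gate $g$ beyond layer $t+1$ and any $\tau\in\Sigma$. Define a symmetric orthogonal matrix $U$ on the basis $\{\psi_{g',\xi'}\}$ as follows.

- It multiplies each $\psi_{g,\xi}$ by $(-1)^{\xi\cdot\tau}$.
- If the port $\xi$ of $g$ is wired to the port $\xi'$ of $g'$, it multiplies $\psi_{g',\xi'}$ by the same sign.
- It fixes all other basis vectors.

Then $Ua_w=\pm a_w$ for every wire, and $U$ fixes every $\psi_{g',0}$. Moreover, $U$ preserves the coordinate space of each gate and is the identity on layers $1,\dots,t$. So it commutes with $H$, $G$, $ce^T$, $ve^T$ and $\mathrm{Diag}(v)$, and hence with all polynomials in these matrices and their transposes.

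On $g$, the matrix $U$ is the permutation $\sigma\mapsto\sigma+\tau$. Since $\tau$ is arbitrary, the diagonal of every available matrix is flat on $g$. The vectors $v$ of the next round are therefore flat beyond layer $t+1$.

Initially $t=1$, so after $k$ rounds all diagonals are flat beyond layer $k+2$. An available vector $x$ is the diagonal of $xe^T$, and the result follows. ∎

## CONVERGENCE OF THE METHODS

We first treat quadratic programs with bound constraints. Their active constraints are always linearly independent.

**Theorem 1:** For each $r\ge1$ and $0<\delta\le1$ there is a constant $C$ with the following property. Let $\kappa>1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is an integer $n_\kappa\le C\kappa^{1+\delta}$ such that, for every $D\ge2$, some problem (1) with $n=n_\kappa D$ and $G=0$ satisfies:

(a) $H$ is positive definite with condition number at most $\kappa$, and the solution $x^*\ne0$ is strictly complementary.

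(b) If $C(k+1)\le D$, every vector $x$ available after $k$ rounds of any explicit method of arity $r$ satisfies

$$\|x-x^*\|\ge\tfrac13\,\rho^{\,C(k+1)}\|x^*\|. \tag{8}$$

**Proof:** Let $q\ge4$ be the least power of two that is large enough for H 2 and satisfies $q-1>2\sqrt\kappa$. Put $n_\kappa=2qW$, which is $O(\kappa^{1+\delta})$. Define

$$\theta=\rho^2,\qquad\mu=\frac{(1-\theta)^2}{2\theta},\qquad H=\mu I+\frac{K}{q-1}.$$

Since $4q/(q-1)\le16/3$ and $(1+\rho)^2\ge4\rho$, the condition number of $H$ is at most

$$1+\frac{32}{3}\,\frac{\rho^2}{(1-\rho)^2(1+\rho)^2}\le1+\frac{4\rho}{(1-\rho)^2}=\kappa.$$

Put $\gamma_j=\theta^j-\theta^{j+1}$ for $0\le j<D$, put $\gamma_D=0$, and let $\lambda_j=\gamma_{j-1}-\gamma_j-\mu\theta^j$. For $g$ in layer $j$, define

$$c_g(\sigma)=\begin{cases}\lambda_1-\gamma_0\alpha(\sigma),&j=1,\\ \lambda_j,&j>1,\end{cases}\qquad x^*_g(\sigma)=\begin{cases}\theta^j,&\sigma=0,\\0,&\sigma\ne0.\end{cases}$$

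Then H 1 holds. We claim that

$$\lambda_j>\frac{\gamma_{j-1}+\gamma_j}{q-1}\qquad(1\le j\le D). \tag{9}$$

For $j<D$, we have $\lambda_j=\theta^{j-1}(1-\theta)^2/2$ and $\gamma_{j-1}+\gamma_j=\theta^{j-1}(1-\theta^2)$. So (9) follows from $2(1+\theta)/(1-\theta)\le2\sqrt\kappa<q-1$. For $j=D$, it follows from $\lambda_D\ge\gamma_{D-1}/2$ and $q\ge4$.

For a wire of interface $j<D$, we have $a_w^Tx^*=\gamma_j$. By (2) and (3), the gradient $z=Hx^*+c$ is given in layer $j$ by

$$z_g(\sigma)=\lambda_j+\mu x^*_g(\sigma)+\gamma_j\omega(\sigma)-\gamma_{j-1}\alpha(\sigma).$$

This is zero at $\sigma=0$ and equals $\lambda_j+\gamma_j+\gamma_{j-1}>0$ at $\sigma=(1,0)$. At every other $\sigma$ it is positive by (9). Hence $x^*$ is the solution and is strictly complementary, which proves (a).

Let $J=C_1(k+1)$ and suppose that $2J\le D$. A gate of layer $j$ on which $x$ is flat contributes at least $(1-1/(2q))\theta^{2j}\ge\frac78\theta^{2j}$ to $\|x-x^*\|^2$. By Lemma 4,

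$$\|x-x^*\|^2\ge\frac{7W}{16}\sum_{j=J+1}^D\theta^{2j}=\frac{7W}{16}\,\theta^{2J}\sum_{j=1}^{D-J}\theta^{2j}\ge\frac7{32}\,\theta^{2J}\|x^*\|^2.$$

The last inequality holds because the terms $\theta^{2j}$ decrease and $D-J\ge D/2$. This gives (8) for any $C\ge2C_1$. ∎

For $\kappa\ge2$, $\varepsilon\le1/9$ and large $D$, Theorem 1 shows that relative error $\varepsilon$ requires $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ rounds. The accelerated projected gradient method is of vector type and satisfies (Beck, 2017, Chapter 10)

$$f_0(x^k)-f_0(x^*)\le(1-\kappa^{-1/2})^k\left(f_0(x^0)-f_0(x^*)+\tfrac\mu2\|x^0-x^*\|^2\right),$$

where $\mu$ is the least eigenvalue of $H$. For $x^0=0$, complementarity gives $f_0(0)-f_0(x^*)=\frac12x^{*T}Hx^*$, so $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ rounds suffice. The two bounds have the same order when $\varepsilon\le1/(9\kappa)$.

For fixed $\kappa$, the bound (8) holds for $\Omega(n)$ rounds. Throughout that period, no superlinear phase can take the error below a fixed geometric sequence. One quadratic programming subproblem with the exact Hessian solves the same problem.

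At the cost of a larger dimension, the result extends to arbitrary pivot and tie-breaking rules.

**Corollary 1:** Take the direct sum of $2p$ copies of the problem in Theorem 1. Suppose that the method may also use up to $p$ coordinate unit vectors, chosen in any way. Then Theorem 1(b) holds with $1/5$ in place of $1/3$.

**Proof:** Fix a run of the method and treat its unit vectors as initial data. At least $p$ copies contain none of the chosen indices. For each such copy, repeat the proof of Lemma 4, recording charges only on the gates of that copy. The unit vectors and the data of the other copies then have charge zero, so (8) holds within the copy. Add the squared errors over these copies and use $1/(3\sqrt2)>1/5$. ∎

We now turn to linear programming.

**Theorem 2:** Let $r\ge1$, $0<\delta\le1$ and $0<\varepsilon\le1/4$. In each of the following cases there are, for infinitely many $n$, problems (1) with $H=0$ such that $x^0=e$ is the analytic center of $X$, $c\ge0$, $c^Te=1$ and the optimal value is zero. On these problems, making available a point $x\in X$ with $c^Tx\le\varepsilon$ requires:

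(a) at least $C^{-1}n^{1/3-\delta}(\ln(1/\varepsilon))^{2/3}$ rounds for every explicit method of arity $r$, where $C$ depends only on $r$ and $\delta$;

(b) at least $C^{-1}\sqrt{n\ln(1/\varepsilon)}$ rounds for every method of vector type, where $C$ is an absolute constant.

**Proof:** Use the wiring of H 2 in case (a) and $W=1$ in case (b). Let $C_1$ be given by Lemma 4 or Lemma 5, respectively. Put

$$G=K+\sum_g\psi_{g,0}\psi_{g,0}^T,\qquad c_g(\sigma)=\begin{cases}(1-\alpha(\sigma))/(2qW),&g\text{ in layer }1,\\0,&\text{otherwise.}\end{cases} \tag{10}$$

Then H 1 holds, $c\ge0$ and $c^Te=1$. The set $X$ is described by

$$x\ge0,\qquad a_w^Tx=0\ \text{ for all }w,\qquad\sum_\sigma x_g(\sigma)=2q\ \text{ for all }g. \tag{11}$$

Since $e^Tx=n$ on $X$, the point $e$ maximizes $\sum_i\ln x_i$ over $X$. The point $\bar x$ with $\bar x_g(0)=2q$ and all other entries zero is feasible and has value zero.

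For $x\in X$, let $P_j$ and $Q_j$ be the averages of $(1-\alpha(\sigma))x_g(\sigma)$ and $(1-\omega(\sigma))x_g(\sigma)$ over the $2qW$ variables of layer $j$. Then $P_1=c^Tx$. Adding the wire equations of interface $j$ gives $P_{j+1}=Q_j$. By (3),

$$1-\alpha(\sigma)\ge(1-2/q)(1-\omega(\sigma))\qquad\text{for all }\sigma,$$

so $P_j\ge(1-2/q)Q_j$.

Let $x\in X$ be available after $k$ rounds, and put $J=C_1(k+1)$. If $J\le D$, then $x$ is flat on at least half of the gates of layer $J$. Each flat gate contributes $1/W$ to $Q_J$, and the other contributions are nonnegative. Hence

$$c^Tx\ge\tfrac12(1-2/q)^J\ge\tfrac12\exp(-4J/q). \tag{12}$$

Now put $\Lambda=\ln(1/\varepsilon)$ and $D=\lceil q\Lambda\rceil$. If $c^Tx\le\varepsilon$, then either $J>D$ or (12) applies. In both cases $J\ge q\Lambda/8$, because $\ln(1/(2\varepsilon))\ge\Lambda/2$. For $q\ge16C_1$ this gives

$$k\ge q\Lambda/(16C_1).$$

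Finally, $n\le8q^{3+\delta}\Lambda$ in case (a) and $n\le4q^2\Lambda$ in case (b). Eliminating $q$ gives the stated bounds. ∎

Since $\|c\|\le1$, the short-step barrier method started at $e$ solves these problems in $O(\sqrt n\ln(n/\varepsilon))$ rounds of vector type (Nesterov and Nemirovskii, 1994). So the exponent of $n$ in (b) is optimal.

Under linear independence, the formula of Zhu and Zhang (2006) gives a feasible descent direction, at any feasible point that is not a K-T point, in a bounded number of rounds. The last theorem shows that this assumption cannot be removed.

**Theorem 3:** For each $r\ge1$ there is a constant $C$ such that, for infinitely many $n$, some problem (1) with $H=0$ and $x^0=0$ has the following properties. The point $e$ is feasible, the vertex $0$ is not a K-T point, and every explicit method of arity $r$ needs at least $n/C$ rounds to make available a feasible descent direction at $0$.

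**Proof:** Take $\delta=1$ and fix $q$ and a wiring satisfying H 2, so that $n$ is a fixed multiple of $D$. Put

$$G=K+\sum_{g,g'}(\psi_{g,0}-\psi_{g',0})(\psi_{g,0}-\psi_{g',0})^T,\qquad\varepsilon=\tfrac12(1-2/q)^D.$$

Use the cost vector $c-(\varepsilon/n)e$, with $c$ from (10). Then H 1 holds, and $X$ is the cone generated by the set (11).

A nonzero feasible direction $d$, scaled so that $e^Td=n$, satisfies (11). It is a descent direction exactly when $c^Td<\varepsilon$. In particular, $\bar x$ is a descent direction, so $0$ is not a K-T point.

If $d$ is available after $k$ rounds and $C_1(k+1)\le D$, then Lemma 4 and the derivation of (12) give $c^Td\ge\varepsilon$. A descent direction therefore requires $k>D/C_1-1$, which proves the theorem for large $D$. ∎

Two questions are not settled here. For general arity, a gap remains between the exponent $1/3$ in Theorem 2(a) and the upper bound $1/2$. Also, the proofs do not apply to methods that use an ordering of all the indices or a random vector with independent entries. With such information the free scalars could encode the solution, so a lower bound for those methods would need a different model.
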